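\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hu}{\breve{u}}

\title{A Short Analysis of $2$-Means on Mixtures of Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-means algorithm can find structure in data even when the clusters overlap heavily. Chaudhuri, Dasgupta and Vattani made this precise for a mixture of two spherical Gaussians with arbitrary weights, variances and separation. They showed that a symmetrized form of $2$-means converges to the line through the means, gave its rate and its sample requirement, and proved a lower bound for all estimators.

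We give short, self-contained proofs of these results. One estimate of the update yields the rate in every separation regime. One difference of squares then yields the sample bounds, with better dependence on the angle and on the logarithmic factor. The lower bound follows from the Cauchy--Schwarz inequality, at every separation. We also correct the scaling in one of the original sample theorems and in one corollary.
\end{abstract}

\section{Introduction}

The $k$-means algorithm alternates between assigning points to their nearest centers and moving each center to the average of its points. On data from a mixture of Gaussians, one can ask whether it finds the right answer, how many rounds it takes, and how many samples it needs.

Chaudhuri, Dasgupta and Vattani~\cite{CDV09} treated all three questions for a symmetrized form of $2$-means. Their measure of progress is the angle $\theta_t$ between the current center and the line through the true means. Their main result, that this angle shrinks at a specified rate with no assumption on separation, is stated in several parts: an exact recurrence (their Lemma~1), rates for small and large separation (Theorems~2 and~4), and finite-sample versions of the rates (Theorems~10 and~13). Their Theorem~16 is the accompanying lower bound. We reprove these results without using any lemma of~\cite{CDV09}.

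The simplification comes from the form of the update. Up to scale, the new center is $\xi_t$ times the old direction plus $m_t$ times the true direction. The coefficient $\xi_t$ is awkward to estimate, since it ranges from the order of the average standard deviation $V$ down to exponentially small values. But only the sums $m_t+x\xi_t$ with $0\le x\le1$ are ever needed, and Jensen's inequality shows that in these sums $\xi_t$ may be replaced by $V$. So all separations can be handled together.

\medskip\noindent\textbf{Our Results.}
Section~\ref{sec:exact} proves the exact recurrence and a single two-sided formula for the rate, valid for all weights and variances. Theorems~2 and~4 of~\cite{CDV09} follow by substitution.

Section~\ref{sec:finite} proves a single finite-sample theorem in the same generality. It gives Theorems~10 and~13 of~\cite{CDV09}, with the factor $\log^2(d/\delta)/\sin^4\theta_t$ in the sample size reduced to $\log(d/\delta)/\sin^2\theta_t$. One qualification is needed. As printed, their Theorem~13 is false for large variances if its constants are absolute. We prove the scale-invariant statement, which agrees with the printed one at unit variance. We also prove the printed statement with the best possible dependence of its constants on the largest variance. Their Corollary~6, on convergence time, likewise needs a correction when the separation tends to zero. The counterexamples are in the Appendix.

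Section~\ref{sec:lower} proves the lower bound. The original argument combines an estimate of the KL divergence between two mixtures, a packing, chi-squared tail bounds and Fano's inequality. Ours uses one second moment and Hoeffding's inequality. Section~\ref{sec:general} treats $k$ components, which needs no further Gaussian computation.

\medskip\noindent\textbf{Related Work.}
The algorithm, the potential $\theta_t$, the quantities $\xi_t,m_t,M,V$, and the use of the unnormalized center for concentration all come from~\cite{CDV09}. The closest later analysis we know is that of Oymak and Gulcu~\cite{OG20}, who study essentially the same iteration as a form of self-training, for equal weights and variances. Their Theorem~3.2 bounds the cotangent of the new angle by a formula with one term for the signal, one for the remaining direction in the current plane, and one for the noise outside that plane. We use the same three-way split. What we add is Lemma~\ref{lem:size} and the factorization~\eqref{eq:factor}, which together give rates and sample sizes for general weights and variances without cases.

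There is a parallel line of work on EM. Klusowski and Brinda~\cite{KB16} use Stein's lemma to analyze the population update, and our Lemma~\ref{lem:update} is the hard-assignment form of that standard computation. Xu, Hsu and Maleki~\cite{XHM16} show that population EM contracts the sine of the angle. The harder problem in which samples are reused is treated by Wu and Zhou~\cite{WZ19} for EM, and by Lu and Zhou~\cite{LZ16} for Lloyd's algorithm under a separation condition. We do not address it.

Lower bounds at small separation are known~\cite{ASW13,WZ19}, and we claim no new rate in Section~\ref{sec:lower}. Replacing Fano's inequality by a comparison with one reference distribution is also a known method~\cite{G11,GMS20}, as is replacing a packing by a small-ball probability~\cite{DW13}. These methods are especially short here because the required second moment has a closed form.

\section{The Setting}\label{sec:setting}

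A sample from the mixture is $X=\mu^J+\sigma^JG\in\mathbf{R}^d$, where $d\ge2$, $G\sim N(0,I_d)$, and $J$ is independent of $G$ with $\Pr[J=j]=\rho^j>0$. All $\sigma^j$ are positive. As in~\cite{CDV09}, the mixture is centered, so $\sum_j\rho^j\mu^j=0$, and the means are not all zero. The algorithm starts from a vector $u_0\neq0$.

\medskip\noindent\textbf{2-means-iterate.} For $t=0,\dots,N-1$:
\begin{enumerate}
\item Draw $n$ fresh samples.
\item Let $u_{t+1}$ be the average of those samples $x$ with $\ip{x}{u_t}>0$.
\end{enumerate}

\noindent\textbf{Notation.}
Let $\phi$ be the standard normal density and $\Phi(a,a')=\int_a^{a'}\phi$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive absolute constants. Put $\hu_t=u_t/\|u_t\|$ and $\tau_t^j=\ip{\mu^j}{\hu_t}$. Within a round we condition on $u_t$. Let
\[
S_{t+1}=\E\big[X\,\one\{\ip{X}{u_t}>0\}\big],
\]
and let $\hat S_{t+1}$ be the corresponding average over the $n$ samples. When $\hat S_{t+1}\ne0$, the vector $u_{t+1}$ is a positive multiple of it. \emph{Exact estimation} means that $S_{t+1}$ is used in its place.

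In Sections~\ref{sec:exact} and~\ref{sec:finite} there are two components. Let $b=\mu^1/\|\mu^1\|$, and let $\theta_t$ be the angle between $u_t$ and $b$. We label the components so that $\theta_t\le\pi/2$. The \emph{gain} of a round is $\cos^2\theta_{t+1}-\cos^2\theta_t$. Define
\[
r_j=\frac{\|\mu^j\|}{\sigma^j},\qquad
A=\rho^1\|\mu^1\|=\rho^2\|\mu^2\|,\qquad
V=\sum_j\rho^j\sigma^j,\qquad
M=\sum_j\rho^j\sigma^jr_j^2=A(r_1+r_2).
\]
We write $\rho_{\min},\sigma_{\max},\mu_{\min},\mu_{\max}$ for the extreme values of $\rho^j,\sigma^j,\|\mu^j\|$, and note that $A\ge\rho_{\min}\mu_{\min}$. The rates are governed by the nonincreasing function
\[
h(\theta)=\min(A,\,M\cos\theta),\qquad 0\le\theta\le\pi/2.
\]
With $H=h(0)$, it satisfies $H\cos\theta\le h(\theta)\le H$. The \emph{symmetric case} is $\rho^j=\frac12$, $\sigma^j=1$, $\|\mu^j\|=r$. There $A=r/2$, $M=r^2$ and $V=1$.

\section{Exact Estimation}\label{sec:exact}

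We first determine the gain under exact estimation. Following~\cite{CDV09}, let
\[
\xi_t=\sum_j\rho^j\sigma^j\phi(\tau_t^j/\sigma^j),\qquad
m_t=\sum_j\rho^j\,\Phi(-\tau_t^j/\sigma^j,\infty)\,\ip{\mu^j}{b}.
\]
Throughout this section, $c=\cos\theta_t$, $s=\sin\theta_t$ and $h=h(\theta_t)$.

\begin{theorem}\label{thm:exact}
Under exact estimation,
\[
\cos^2\theta_{t+1}-c^2
\;=\;s^2\,\frac{m_t(m_t+2c\xi_t)}{\xi_t^2+2c\xi_tm_t+m_t^2}
\;\asymp\;s^2\,\frac{h(h+cV)}{(h+V)^2}.
\]
\end{theorem}

The equality is Lemma~1 of~\cite{CDV09}. We use two lemmas, each proved in a few lines in the Appendix.

\begin{lemma}\label{lem:update}
For any number of components, $S_{t+1}=\xi_t\hu_t+w_t$, where $w_t=\sum_j\rho^j\Phi(-\tau_t^j/\sigma^j,\infty)\mu^j$. For two components, $w_t=m_tb$.
\end{lemma}

\begin{lemma}\label{lem:size}
For $0\le x\le1$, \quad $\frac17\big(h(\theta_t)+xV\big)\le m_t+x\xi_t\le h(\theta_t)+xV$.
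\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Lemma~\ref{lem:update}, $\|S_{t+1}\|^2=\xi_t^2+2c\xi_tm_t+m_t^2$, and the part of $S_{t+1}$ orthogonal to $b$ has length $\xi_ts$. The gain is therefore $s^2-\xi_t^2s^2/\|S_{t+1}\|^2$, which is the equality. Since $m_t,\xi_t\ge0$, the fraction is within constant factors of $m_t(m_t+c\xi_t)/(m_t+\xi_t)^2$. Apply Lemma~\ref{lem:size} with $x=0,c,1$.
\end{proof}

\noindent\textbf{Small and Large $\mu^j$.}
The regimes of~\cite{CDV09} correspond to the two terms of the minimum in $h$. Let $r_0=\sqrt{\ln(9/2\pi)}\approx0.6$ be their threshold. Call a round \emph{early} if $\max_j|\tau_t^j|/\sigma^j\le r_0$, and \emph{late} if this maximum is at least $r_0$. Since $|\tau_t^j|/\sigma^j=r_jc$ and $Mc=A(r_1c+r_2c)$,
\begin{equation}\label{eq:regimes}
h\asymp Mc\ \text{ in an early round},\qquad h\asymp A\ \text{ in a late round}.
\end{equation}

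\begin{corollary}\label{cor:rates}
Let $\kappa=M/V$. The gain is
\[
\asymp c^2s^2\,\frac{\kappa+\kappa^2}{1+\kappa^2c^2}\ \text{ in an early round},
\qquad
\gtrsim s^2\,\frac{A^2}{V^2+A^2}\ \text{ in a late round}.
\]
If $r_1,r_2<r_0$, the gain is $\asymp\kappa c^2s^2$ in every round.
\end{corollary}

\begin{proof}
Substitute~\eqref{eq:regimes} into Theorem~\ref{thm:exact}. If $r_1,r_2<r_0$, then every round is early and $\kappa\le r_0^2$.
\end{proof}

The last assertion is Theorem~2 of~\cite{CDV09}. The first two give their Theorem~4, because $A\ge\rho_{\min}\mu_{\min}$ and their upper bound for late rounds is just $\cos^2\theta_{t+1}\le1$.

\begin{corollary}[Convergence Time]\label{cor:time}
In the symmetric case with $0<\theta_0<\pi/2$, we have $\cos^2\theta_N\ge1-\epsilon$ whenever
$N\ge\ln(\epsilon^{-1}\tan^2\theta_0)/(2\ln(1+r^2))$.
\end{corollary}

\begin{proof}
Here $\xi_t=\phi(rc)$ and $m_t=r\Phi(0,rc)$, and $rc\,\phi(rc)\le\Phi(0,rc)\le rc\,\phi(0)$. By Lemma~\ref{lem:update},
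\begin{equation}\label{eq:tan}
\frac{\tan\theta_t}{\tan\theta_{t+1}}=1+\frac{m_t}{c\xi_t}\in\big[1+r^2,\ 1+r^2e^{r^2/2}\big].
\end{equation}
Hence $\sin^2\theta_N\le\tan^2\theta_N\le\epsilon$.
\end{proof}

\noindent\textbf{Effect of Initialization.}
If $u_0$ is uniform on the sphere, then $\E\cos^2\theta_0=1/d$ and $\E\cos^4\theta_0\le3/d^2$. By the Paley--Zygmund inequality, $\cos^2\theta_0\ge1/(2d)$ with probability at least $1/12$. On this event, $\tan^2\theta_0\le2d$.

\section{Finite Samples}\label{sec:finite}

We now estimate the center from $n$ samples. The theorem allows any upper bound $\theta$ on the current angle, so it also shows that an accurate iterate stays accurate. Put $R^2=\sigma_{\max}^2+\mu_{\max}^2$.

\begin{theorem}\label{thm:finite}
Let $0<\delta<1$, $0<\theta<\pi/2$ and $\theta_t\le\theta$. Write $c=\cos\theta$, $s=\sin\theta$ and $h=h(\theta)$. If
\begin{equation}\label{eq:n}
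n\ \ge\ 10^5\,\frac{\ln(2d/\delta)}{s^2}\left(\frac{R^2}{h^2}+\frac{d\,\sigma_{\max}^2}{H(H+V)}\right),
\end{equation}
then, with probability at least $1-\delta$, we have $\theta_{t+1}<\pi/2$ and
\[
\cos^2\theta_{t+1}-c^2\ \ge\ \frac{s^2}{100}\cdot\frac{h(h+cV)}{(H+V)^2}.
\]
\end{theorem}

The only further ingredient is a standard sub-Gaussian tail bound, proved in the Appendix.

\begin{lemma}\label{lem:tail}
Let $e$ be a unit vector and $v^2=\sigma_{\max}^2+\max_j\ip{\mu^j}{e}^2$. For every $\eta>0$,
\[
\Pr\big[\,|\ip{\hat S_{t+1}-S_{t+1}}{e}|>v\eta\,\big]\le2\exp(-n\eta^2/8).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Choose orthonormal coordinates in which $b=(1,0,\dots,0)$ and $\hu_t=(\cos\theta_t,\sin\theta_t,0,\dots,0)$. Write $z=\hat S_{t+1}$ and, using Lemma~\ref{lem:update},
\[
y=S_{t+1}=(m_t+\xi_t\cos\theta_t,\ \xi_t\sin\theta_t,\ 0,\dots,0).
\]
Apply Lemma~\ref{lem:tail} to each coordinate with $\eta^2=8\ln(2d/\delta)/n$. Here $v=R$ for the first coordinate and $v=\sigma_{\max}$ for the others. By~\eqref{eq:n} and a union bound, with probability at least $1-\delta$,
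\begin{equation}\label{eq:errors}
|z_1-y_1|,\ |z_2-y_2|\le\frac{sh}{100},\qquad \sum_{i>2}z_i^2\le\frac{s^2H(H+V)}{10^4}.
\end{equation}
The quantity to be bounded is $z_1^2/\|z\|^2-c^2$, and
\begin{equation}\label{eq:factor}
z_1^2-c^2\|z\|^2=(sz_1-cz_2)(sz_1+cz_2)-c^2\sum_{i>2}z_i^2 .
\end{equation}
With $y$ in place of $z$, Lemma~\ref{lem:size} and $\theta_t\le\theta$ bound the two factors:
\[
sy_1-cy_2=sm_t+\xi_t\sin(\theta-\theta_t)\ge\frac{sh}{7},\qquad
sy_1+cy_2\ge s(m_t+c\xi_t)\ge\frac{s(h+cV)}{7}.
\]
By~\eqref{eq:errors}, passing to $z$ changes each factor by at most $sh/50$. So both bounds hold for $z$ with $9$ in place of $7$, and adding them shows that $z_1>0$. Since $cH\le h$, we also have $c^2H(H+V)\le h(h+cV)$. Therefore~\eqref{eq:factor} is at least
\[
\Big(\frac1{81}-\frac1{10^4}\Big)s^2h(h+cV).
\]
Finally, $\|y\|\le m_t+\xi_t\le H+V$ by Lemma~\ref{lem:size}, so $\|z\|\le1.03(H+V)$ by~\eqref{eq:errors}. Dividing by $\|z\|^2$ gives the result.
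\end{proof}

In the next two corollaries we take $\theta=\theta_t$, and $C$ is a sufficiently large absolute constant.

\begin{corollary}[Small $\mu^j$]\label{cor:small}
Suppose $r_1,r_2<r_0$ and
\[
n\ge C\sigma_{\max}^2\,\frac{\ln(2d/\delta)}{s^2}\Big(\frac{d}{MV}+\frac1{M^2c^2}\Big).
\]
With probability at least $1-\delta$, the gain is $\gtrsim(M/V)c^2s^2$.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:finite} we have $h\asymp Mc$, $H\asymp M\le V$ and $R^2\le2\sigma_{\max}^2$.
\end{proof}

\begin{corollary}[Large $\mu^j$]\label{cor:large}
Suppose $\max_jr_j\ge r_0$ and
\[
n\ge C\,\frac{\ln(2d/\delta)}{s^2}\Big(\frac{d\,\sigma_{\max}^2}{A^2}+\frac{R^2}{M^2c^2}+\frac{R^2}{A^2}\Big).
\]
With probability at least $1-\delta$, the gain is
\[
\gtrsim c^2s^2\min\Big(1,\frac{M^2+MV}{V^2}\Big)\ \text{ in an early round},\qquad
\gtrsim s^2\frac{A^2}{V^2+A^2}\ \text{ in a late round}.
\]
\end{corollary}

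\begin{proof}
Now $H\asymp A$, and $h^{-2}\le(Mc)^{-2}+A^{-2}$, so~\eqref{eq:n} holds. Substitute~\eqref{eq:regimes} into the conclusion of Theorem~\ref{thm:finite}. In an early round, also use $(H+V)^2\le(M+V)^2\le2(M^2+MV)+V^2$.
\end{proof}

Corollary~\ref{cor:small} implies Theorem~10 of~\cite{CDV09}. The sample hypothesis of their Theorem~13 implies that of Corollary~\ref{cor:large} term by term: $A\ge\rho_{\min}\mu_{\min}$, and their third term is $R^2\mu_{\max}^2/(\rho_{\min}\mu_{\min})^4\ge R^2/A^2$. Their conclusion has $|\tau_t^j|$ where ours has $|\tau_t^j|/\sigma^j$, and $M^2+MV$ where ours has $(M^2+MV)/V^2$. These agree at unit variance. Appendix~\ref{app:fix} treats the printed form for general variances.

\begin{corollary}[All Rounds]\label{cor:all}
Let $\theta_0\le\bar\theta<\pi/2$, $0<\epsilon\le\sin^2\bar\theta$ and $\lambda=H/(100(H+V))$. Suppose $N\ge\ln(\epsilon^{-1}\tan^2\bar\theta)/\ln(1+\lambda)$, and suppose $n$ satisfies~\eqref{eq:n} with $\epsilon$, $h(\bar\theta)$, $\delta/N$ in place of $s^2$, $h$, $\delta$. Then $\cos^2\theta_N\ge1-\epsilon$ with probability at least $1-\delta$.
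\end{corollary}

\begin{proof}
Let $\theta_*=\arcsin\sqrt\epsilon$. In round $t$, apply Theorem~\ref{thm:finite} with $\theta=\max(\theta_t,\theta_*)$, which by induction is at most $\bar\theta$. As $h\ge cH$, it gives $\cos^2\theta_{t+1}\ge c^2+\lambda c^2s^2$, and so
\[
\tan^2\theta_{t+1}\le\frac{1-\lambda c^2}{1+\lambda s^2}\tan^2\theta\le\frac{\tan^2\theta}{1+\lambda}.
\]
All $N$ rounds succeed with probability at least $1-\delta$. Then $\tan^2\theta_N\le\max(\tan^2\theta_*,(1+\lambda)^{-N}\tan^2\bar\theta)=\tan^2\theta_*$.
\end{proof}

In the symmetric case with a uniformly random start and $\epsilon\le1/2$, take $\cos^2\bar\theta=1/(2d)$. The algorithm then succeeds with constant probability using
\[
N=O\big((1+r^{-2})\ln(d/\epsilon)\big)\ \text{ rounds of }\
n=O\Big(\frac{\ln(dN)}{\epsilon}\Big(1+\frac{d}{\min(r^2,r^4)}\Big)\Big)\ \text{ samples}.
\]

\section{Lower Bounds}\label{sec:lower}

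We next show that every estimator needs on the order of $d/\min(r^2,r^4)$ samples. Let $D(\mu)=\frac12N(\mu,I_d)+\frac12N(-\mu,I_d)$, and write $\Pr_\mu$ and $\E_\mu$ when the samples come from $D(\mu)$. Since $D(\mu)=D(-\mu)$, we do not charge the estimator for a wrong sign. This only strengthens the bound.

\begin{theorem}\label{thm:lower}
Let $r>0$ and $0<\gamma\le1$, and let $\hat\mu$ be any estimator based on $n$ samples. Let $\hat\theta$ be the angle between $\hat\mu$ and $\mu$, taken to be $\pi/2$ if $\hat\mu=0$. There is a $\mu$ with $\|\mu\|=r$ such that
\[
{\Pr}_\mu\big[\,|\cos\hat\theta|\ge\gamma\,\big]^2\le2\cosh^n(r^2)\,e^{-\gamma^2d/2}.
\]
In particular, if $n\le d/(20\min(r^2,r^4))$, there is a $\mu$ with $\|\mu\|=r$ such that
\[
\E_\mu\min\big(\|\hat\mu-\mu\|,\|\hat\mu+\mu\|\big)\ge r/70.
\]
\end{theorem}

For $r>1$, the second assertion contains Theorem~16 of~\cite{CDV09}. The first also gives the claim about the angle $\cos^{-1}(1/10)$ made in their introduction. We use Hoeffding's inequality in the following form: for a unit vector $v$ and independent uniform signs $\varepsilon_i$, we have $\Pr[\,|\sum_i\varepsilon_iv_i|\ge a\,]\le2e^{-a^2/2}$ for all $a>0$.

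\begin{proof}
Run the estimator on samples from $D(0)=N(0,I_d)$, and independently draw $\mu$ uniformly from $\{\pm r/\sqrt d\}^d$. By Hoeffding's inequality, the event $B=\{|\cos\hat\theta|\ge\gamma\}$ has probability at most $2e^{-\gamma^2d/2}$. Fix a $\mu$ for which $\Pr_0[B]\le2e^{-\gamma^2d/2}$.

The density of $D(\mu)$ relative to $D(0)$ is $\ell(x)=e^{-r^2/2}\cosh\ip{\mu}{x}$, and $\E_0\ell^2=e^{-r^2}(1+e^{2r^2})/2=\cosh(r^2)$. By Cauchy--Schwarz,
\[
{\Pr}_\mu[B]^2=\Big(\E_0\Big[\one_B\prod_{i=1}^n\ell(X_i)\Big]\Big)^2\le{\Pr}_0[B]\,\cosh^n(r^2).
\]
This is the first assertion.

For the second, take $\gamma^2=0.9$ and use $\ln\cosh x\le\min(x,x^2)$ for $x\ge0$. Then $\Pr_\mu[B]^2\le2e^{-0.4d}<0.95^2$, as $d\ge2$. Outside $B$, both $\mu$ and $-\mu$ are at distance at least $r\sin\hat\theta\ge r/\sqrt{10}$ from $\hat\mu$. Finally, $0.05/\sqrt{10}>1/70$.
\end{proof}

\section{More General $k$-means}\label{sec:general}

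Now let the mixture have any number of components. Let $\mathcal M$ be the span of their means, and let $\theta_t$ be the angle between $u_t$ and $\mathcal M$.

\begin{theorem}\label{thm:general}
Under exact estimation,
\[
\cos^2\theta_{t+1}-\cos^2\theta_t=\sin^2\theta_t\,
\frac{2\xi_t\ip{w_t}{\hu_t}+\|w_t\|^2}{\xi_t^2+2\xi_t\ip{w_t}{\hu_t}+\|w_t\|^2}.
\]
If $\theta_0<\pi/2$, then $\sin\theta_t\to0$ geometrically.
\end{theorem}

The identity is Lemma~20 of~\cite{CDV09}. Their numbers $m_t^l$ are the coordinates of $w_t$ in an orthonormal basis of $\mathcal M$, chosen so that $\ip{w_t}{\hu_t}=m_t^1\cos\theta_t$.

\begin{proof}
Since $w_t\in\mathcal M$, Lemma~\ref{lem:update} gives $\sin\theta_{t+1}=(\xi_t/\|\xi_t\hu_t+w_t\|)\sin\theta_t$, which is the identity. As $\sum_j\rho^j\tau_t^j=0$,
\[
\ip{w_t}{\hu_t}=\sum_j\rho^j\tau_t^j\Big(\Phi(-\tau_t^j/\sigma^j,\infty)-\tfrac12\Big),
\]
and every term with $\tau_t^j\ne0$ is positive. So the factor $\xi_t/\|\xi_t\hu_t+w_t\|$ is a continuous function of $\hu_t$ that is less than $1$ unless $\hu_t\perp\mathcal M$. Its maximum over the compact set of unit vectors within angle $\theta_0$ of $\mathcal M$ is thus less than $1$, and by induction the iterates stay in that set.
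\end{proof}

\appendix
\section{Appendix}

\subsection{Proofs of Lemmas~\ref{lem:update} and~\ref{lem:size}}

\begin{proof}[Proof of Lemma~\ref{lem:update}]
Let $g=\ip{G}{\hu_t}$. The part of $G$ orthogonal to $\hu_t$ has mean zero and is independent of $g$. Hence, for every real $a$,
\[
\E[G\,\one\{g>-a\}]=\hu_t\int_{-a}^\infty x\phi(x)\,dx=\phi(a)\hu_t.
\]
Given $J=j$, the event $\ip{X}{u_t}>0$ is $g>-a$ with $a=\tau_t^j/\sigma^j$. So component $j$ contributes $\rho^j\big(\Phi(-a,\infty)\mu^j+\sigma^j\phi(a)\hu_t\big)$ to $S_{t+1}$. Sum over $j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
Write $c=\cos\theta_t$ and $h=h(\theta_t)$. By definition, $m_t=A\,\Phi(-r_1c,r_2c)$. The interval $[-r_1c,r_2c]$ contains $0$ and has length $Mc/A$, so it meets $[-1,1]$ in length at least $\min(1,Mc/A)=h/A$. Thus
\[
\phi(1)h\le m_t\le h .
\]
Together with $\xi_t\le V$, this gives the upper bound.

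Since the mixture is centered, $\E[X\mid G]=VG$. By Lemma~\ref{lem:update} and Jensen's inequality,
\[
\xi_t+m_t\ge\ip{S_{t+1}}{\hu_t}=\E\max(0,\ip{X}{\hu_t})\ge\E\max(0,V\ip{G}{\hu_t})=\phi(0)V .
\]
So $m_t+x\xi_t$ is at least $\phi(1)h$ and at least $\phi(0)xV$. The lower bound follows from $1/\phi(1)+1/\phi(0)<7$.
\end{proof}

\subsection{Proof of the Tail Bound}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $Y=\ip{X}{e}\one\{\ip{X}{u_t}>0\}$, and let $Y'$ be an independent copy. For real $\lambda$, Jensen's inequality, the AM--GM inequality and $|Y|\le|\ip{X}{e}|$ give in turn
\[
\E\exp(\lambda(Y-\E Y))\le\E\exp(\lambda(Y-Y'))\le\E\cosh(2\lambda Y)\le\E\cosh(2\lambda\ip{X}{e}).
\]
The right side equals $\sum_j\rho^j\cosh(2\lambda\ip{\mu^j}{e})\exp(2\lambda^2(\sigma^j)^2)$. This is at most $\exp(2\lambda^2v^2)$, because $\cosh x\le\exp(x^2/2)$. Apply the Chernoff bound to the sum of $n$ copies of $Y-\E Y$, with $\lambda=\pm\eta/(4v)$.
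\end{proof}

\subsection{Two Corrections to the Original Statements}\label{app:fix}

None of the proofs above depends on this subsection.

\medskip\noindent\textbf{Theorem 13 of~\cite{CDV09}.}
That paper normalizes so that $\sigma^j\ge1$. With $c=\cos\theta_t$ and $s=\sin\theta_t$, the printed lower bounds on the gain are
\[
a_{12}\,c^2s^2\min(1,M^2+MV)\ \text{ if }\max_j|\tau_t^j|\le r_0,\qquad
a_{13}\,s^2\frac{\rho_{\min}^2\mu_{\min}^2}{V^2+\rho_{\min}^2\mu_{\min}^2}\ \text{ otherwise}.
\]
Both hold with $a_{12},a_{13}\asymp\sigma_{\max}^{-2}$. In the first case the round is early and $1\le V\le\sigma_{\max}$, so Corollary~\ref{cor:large} gives the bound. In the second case $h(\theta_t)\ge r_0A/\sigma_{\max}$ and $H\le A$, so Theorem~\ref{thm:finite} gives it.

Neither constant can be of larger order. Fix $L\ge2$ and $\delta=1/2$, and let $\sigma^1=\sigma^2=\|\mu^1\|=L$. Take $n=d^2$ and let $d\to\infty$. In each example below the sample hypothesis eventually holds, and by Lemma~\ref{lem:tail} the gain converges in probability to the exact gain of Theorem~\ref{thm:exact}.
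\begin{itemize}
\item Let $\rho^1=L^{-2}$ and $c=1/(2L)$. Then $|\tau_t^j|\le1/2<r_0$, $V=L$ and $1/L\le M\le2/L$. The printed bound is $a_{12}c^2s^2$, while the exact gain is $\asymp L^{-2}c^2s^2$.
\item Let $\rho^1=1/2$ and $c=1/L$. Then $|\tau_t^j|=1>r_0$, $V=L$ and $h(\theta_t)=1$. The printed bound is $a_{13}s^2/5$, while the exact gain is $\asymp L^{-2}s^2$.
\end{itemize}

\noindent\textbf{Corollary 6 of~\cite{CDV09}.}
The printed number of rounds in the symmetric case is
\[
O\Big(\frac{\ln(1/\cos^2\theta_0)}{\ln(1+r^2)}+\frac1{\ln(1+\epsilon)}\Big).
\]
Corollary~\ref{cor:time} implies this when $r$ is bounded below by a positive constant. It fails as $r\to0$. For $\theta_0=\pi/4$ and $\epsilon=r^2$ it gives $O(r^{-2})$ rounds, whereas the upper bound in~\eqref{eq:tan} shows that $\Omega(r^{-2}\ln(1/r))$ are needed. Their Corollary~12 uses the same round count, and our Corollary~\ref{cor:all} replaces it.

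\end{document}
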